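\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title[Migration without Ouster]{Migration without Ouster: Implementing India's Select Lists with Heterogeneous Positions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When positions are identical, India's reservation rules determine a select list of candidates. When positions differ, the courts have held for medical admissions that a reserved-category candidate who migrates to a better position must not oust another from the list. The Supreme Court's formula for this purpose violates merit, and the deferred acceptance mechanism of S\"onmez and Yenmez drops the requirement. We show that it can be met when there is a common merit list and horizontal reservations are counted over the whole recruitment. A trading mechanism, 2SMH-TTC, protects the select list, is Pareto efficient and group strategy-proof, and is unaffected by removing unfilled positions. Every mechanism with these four properties agrees with it whenever each reserved category has enough candidates who accept all jobs. The result comes from a general theory of how a rule for \emph{whom} to recruit determines \emph{where} the recruits go. When each job has a single unreserved position, such a rule can be implemented with the last three properties if and only if it ignores rejected applicants and avoids the Alabama paradox, and the implementation is then unique.
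\end{abstract}

\maketitle

\section{Introduction}

Under \textit{Indra Sawhney v.\ Union of India (1992)}, a member of a protected category who succeeds in open competition is not charged to her category's quota. This principle defines India's \emph{vertical reservations} (VR). Groups such as women and persons with disabilities receive \emph{horizontal reservations} (HR), which are minimum guarantees. For identical positions, the mandates of \textit{Saurav Yadav (2020)}, as formalized by \citet{SY22}, leave one way to combine the two policies: the two-step meritorious horizontal (2SMH) rule. We call the candidates it chooses the \emph{select list}.

Many recruitments fill several kinds of positions from one examination. A protected candidate who has won an open position may then prefer a reserved position elsewhere. The principle of \emph{inter se merit}, affirmed in \textit{Anurag Patel (2004)}, entitles her to \emph{migrate} to it, since otherwise a weaker member of her category would fare better than she does. But if she takes the reserved position and her open position returns to the common pool, she has in effect been charged to the quota, and someone on the select list can lose her place.

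\subsection{The Mandate: Migration without Ouster}

For medical admissions the courts have forbidden this outcome. In the ruling upheld by the Supreme Court in \textit{Tripurari Sharan (2018)}, migration ``will not lead to ouster of the reserved candidate at the bottom on the list of that reserved category.'' For the civil services, a tribunal likewise ordered that the select list be announced ``in one lot'' and that services be allotted afterwards, although the Supreme Court took the opposite view in \textit{Ramesh Ram (2010)}.\footnote{Our account of the judgments relies on the excerpts in Appendix A of \citet{SY24}.}

\citet{SY24} expose serious defects in the procedures used to prevent ouster. The formula in \textit{Tripurari Sharan} violates inter se merit. The procedure of the All India Institute of Medical Sciences lets a category enlarge its share by collusion. They trace such failures to property rights created by tentative assignments, and they propose instead to apply 2SMH at each job separately, inside the deferred acceptance algorithm. Their mechanism, 2SMH-DA, is the only strategy-proof mechanism that meets the \textit{Saurav Yadav} mandates job by job. It does not prevent ouster, however. In Example \ref{ex:ouster} it turns away half of the select list.

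So the question behind the litigation remains. Is the no-ouster doctrine unworkable, or have the courts only lacked the right procedure?

\subsection{Property Rights That Come from the Select List}

The rule for identical positions names a select list for every collection of positions. We read this as a system of collective ownership: the people who would be selected for a collection of positions may divide that collection among themselves. These rights overlap heavily, but they do not depend on any tentative assignment.

Theorem \ref{thm:core} shows that exactly one matching respects all of them. Theorem \ref{thm:general} shows that this reading is forced by efficiency and incentives. Suppose a mechanism is Pareto efficient, group strategy-proof, and unaffected by removing unfilled positions. Suppose also that it recruits the prescribed people whenever all applicants accept all jobs. This last requirement says nothing about who gets which job, yet the mechanism is then determined at every preference profile. It is a top trading cycles (TTC) mechanism in which a position is owned by the person whom it would add to the select list.

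Both theorems hold for every \emph{regular} selection rule. Such a rule ignores rejected applicants, drops nobody when a position is added, and responds to an added reserved position by selecting a member of that category when one is left. For jobs with a single unreserved position, Theorem \ref{thm:converse} proves the converse. In that setting our mechanisms are the only ones with the three properties above whose recruits do not depend on how applicants order the jobs, when they accept them all.

\subsection{A Resolution via the 2SMH-TTC Mechanism}

For India we assume a common merit list and allow overlapping HR-protected groups. The resulting mechanism, 2SMH-TTC, has the three properties and prevents ouster. Every mechanism that does the same agrees with it whenever each reserved category has enough candidates who accept all jobs (Theorem \ref{thm:india}). It also respects inter se merit apart from HR traits, and it never penalizes a candidate for claiming a protection. Without HR protections, it can be run by calling candidates one at a time to pick a job (Theorem \ref{thm:properties}).

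The doctrine has a price, which is that merit and HR guarantees are assessed on pooled positions. The VR-protected positions of each job still go only to their categories. But a job's open position may go to a protected candidate ahead of a higher-ranked general candidate, which no ouster makes unavoidable. A single job may also fall short of its own HR target.

\subsection{Organization of the Rest of the Paper}

Section \ref{sec:model} gives the model and axioms. Section \ref{sec:rights} studies select lists as property rights. Section \ref{sec:mechanism} presents the mechanism and discusses related work. Section \ref{sec:beyond} gives the converse and other applications, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Model}\label{sec:model}

Let $I$ be a finite set of individuals and $J$ a finite set of jobs. Individual $i$ has a strict preference $\succ_i$ over $J\cup\{\emptyset\}$, where $\emptyset$ means remaining unmatched. All strict preferences are admissible. She \emph{accepts} job $j$ if $j\succ_i\emptyset$. There is one strict merit ranking of $I$. The \emph{merit of a set} $S$ is $\sum_{i\in S}2^{-\mathrm{rank}(i)}$, so two sets are compared by the best individual who belongs to only one of them.

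\subsection{VR Policy}

Let $R$ be the set of reserved categories, and let $o$ denote the open category. Individual $i$ has category $\rho(i)\in R\cup\{\emptyset\}$, where $\emptyset$ stands for the general category. A \emph{compartment} is a pair $x=(j,v)\in J\times(R\cup\{o\})$. Individual $i$ is \emph{eligible} for it if $v=o$ or $v=\rho(i)$.

Compartment $x$ has $r_x\ge0$ sanctioned positions. A \emph{market} is an integer vector $k$ with $0\le k\le r$, giving the positions on offer. Write $|k|=\sum_xk_x$ and $k^v=\sum_jk_{jv}$, and let $e_x$ be the unit vector of $x$. A job is \emph{on offer} if it has a position in $k$.

\subsection{HR Policy and the Select List}

Individual $i$ has a set $\tau(i)$ of traits. Each compartment has a \emph{roster}: a fixed ordering of its positions, each of which is unmarked or marked with one trait. Market $k$ offers the first $k_x$ positions on the roster of $x$. A marked position is \emph{honored} if its holder has the trait.

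Consider the positions of one category, pooled over all jobs. The largest number of them that a set of eligible individuals can honor, with one position per person, is the rank function of a transversal matroid. The \emph{meritorious horizontal rule} goes down the merit list and takes each individual who raises the rank of the set taken so far. It then fills the remaining positions by merit. The \emph{2SMH rule} applies this rule to the open positions, and then to the positions and remaining members of each reserved category \citep{SY22}.

\begin{definition}
The \emph{select list} $L(k,A)$ is the set chosen from $A\subseteq I$ by the 2SMH rule when all positions of $k$ are treated as one job.
\end{definition}

We use one known property of this rule, substitutability \citep[Lemma 7]{SY24}:
\begin{equation}\label{eq:subs}
i\in L(k,A)\ \text{ and }\ i\in B\subseteq A\quad\Longrightarrow\quad i\in L(k,B).
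\end{equation}

\subsection{Settlements, Matchings, and Mechanisms}

A \emph{settlement} $\alpha$ assigns an element of $J\cup\{\emptyset\}$ to some of the individuals, called its \emph{members}. Let $H(\alpha)$ be the members who receive a job, called its \emph{recruits}, and let $W(\alpha)$ be the members who receive $\emptyset$.

Suppose $\alpha$ sends $n_j$ individuals to job $j$, of whom $n_{jc}$ belong to category $c$. Its \emph{usage} in market $k$ is the vector $u(\alpha)$ given by
\[
u_{jc}(\alpha)=\min\{n_{jc},k_{jc}\}\quad(c\in R),\qquad
u_{jo}(\alpha)=n_j-\sum_{c\in R}u_{jc}(\alpha).
\]
The settlement is \emph{feasible} if $u(\alpha)\le k$. This holds exactly when its recruits can be given distinct positions at their jobs for which they are eligible. A \emph{matching} is a feasible settlement of all individuals. A \emph{mechanism} $\varphi$ gives a matching $\varphi(k,\succ)$ for every market and preference profile.

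Usage fixes which positions we call unfilled: at each job, reserved positions are occupied first, and each roster is occupied in order. It does not decide who is charged to a quota, which is the task of the select list. Section \ref{sec:india} discusses another convention.

Compartment $x$ is \emph{full} at $\alpha$ if $u_x(\alpha)=k_x$. Job $j$ \emph{has room} for a non-member $i$ if some compartment of $j$ for which she is eligible is not full. Three facts are immediate.
\begin{itemize}
\item[(U1)] We have $|u(\alpha)|=|H(\alpha)|$. The coordinate $u_{jv}(\alpha)$ is a nondecreasing function of the set of recruits at $j$ who are eligible for $(j,v)$.
\item[(U2)] Adding $i$ at job $j$ to a feasible settlement raises one coordinate of its usage, the compartment she \emph{occupies}. It is $(j,\rho(i))$ if that compartment exists and is not full, and $(j,o)$ otherwise. The result is feasible if and only if $j$ has room for $i$.
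\item[(U3)] If $u(\alpha)\le k'\le k$, then $\alpha$ has the same usage in $k'$ as in $k$.
\end{itemize}

\subsection{Axioms}

\begin{definition}
A mechanism is \emph{Pareto efficient} if no matching ever makes everyone weakly better off, and someone strictly better off, than its outcome. It is \emph{group strategy-proof} if in no market can a group misreport so that all its members are weakly better off and one is strictly better off. It satisfies \emph{irrelevance of unfilled positions} if
\[
u(\varphi(k,\succ))\le k'\le k\quad\Longrightarrow\quad\varphi(k',\succ)=\varphi(k,\succ).
\]
We call these the three \emph{basic axioms}.
\end{definition}

Efficiency implies that nobody receives a job she does not accept.

A profile is \emph{unconditional with applicants $A$} in market $k$ if each member of $A$ accepts every job on offer and nobody else accepts any. Applicants may order the jobs in any way. We impose the legal requirement only at these profiles, where no candidate can be lost by declining a job.

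\begin{definition}
A mechanism satisfies \emph{no ouster} if, in every market $k$ and at every unconditional profile with applicants $A$, it recruits every member of $L(k,A)$.
\end{definition}

If the select list fills all positions, no ouster means that exactly this list is recruited. No category can then gain a position by reordering its members' preferences.

\begin{example}\label{ex:ouster}
Job $y$ has $m$ positions, all reserved for category $c$. Job $z$ has $m$ open positions. No position is marked. In order of merit, the candidates are $s_1,\dots,s_m$ from $c$, then $g_1,\dots,g_m$ from the general category, then $t_1,\dots,t_m$ from $c$. Everyone ranks $y\succ z\succ\emptyset$.

The select list consists of the $s_i$, who win the open competition, and the $t_i$, who fill the quota. Under 2SMH-DA the $s_i$ go to $y$ and the $g_i$ go to $z$, so every $t_i$ is ousted. Category $c$ would double its number of recruits if the $s_i$ ranked $z$ first.

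Any matching that recruits the select list either gives some $t_i$ an open position ahead of the $g_i$, or gives job $y$ to the $t_i$ ahead of the $s_i$. No ouster is therefore incompatible with the job-by-job \emph{no justified envy} axiom of \citet{SY24}. Our mechanism sends the $s_i$ to $y$ and the $t_i$ to $z$.\qed
\end{example}

\section{Select Lists as a System of Property Rights}\label{sec:rights}

\subsection{Regular Selection Rules}

A \emph{placement} for $(k,A)$ gives some of the positions of $k$ to distinct eligible members of $A$.

\begin{definition}
A \emph{selection rule} $C$ specifies, for each market $k$ and each $A\subseteq I$, a set $C(k,A)\subseteq A$ whose size is that of a largest placement. It is \emph{regular} if:
\begin{itemize}
\item[(R1)] $C(k,A)\subseteq B\subseteq A$ implies $C(k,B)=C(k,A)$.
\item[(R2)] $k\le k'$ implies $C(k,A)\subseteq C(k',A)$.
\item[(R3)] If $c\in R$, $k+e_{jc}\le r$, and $A\setminus C(k,A)$ contains a member of $c$, then everyone in $C(k+e_{jc},A)\setminus C(k,A)$ belongs to $c$.
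\end{itemize}
\end{definition}

Condition (R1) is irrelevance of rejected individuals. Condition (R2) rules out the analogue of the Alabama paradox in apportionment \citep{BY82}. Condition (R3) is vacuous without reserved positions.

The select list $L$ may leave a reserved position idle when a category runs short of candidates, even though a larger placement exists. We complete it as follows. Let $L^*(k,A)$ be the set of holders in a placement that lexicographically maximizes:
\begin{enumerate}
\item the number of positions filled;
\item the number of open positions filled;
\item the number of open positions honored;
\item the merit of the set of holders of open positions;
\item the number of reserved positions honored;
\item the merit of the set of all holders.
\end{enumerate}
The last criterion makes this set unique.

\begin{proposition}\label{prop:regular}
The rule $L^*$ is regular, and $L$ satisfies (R1) and (R2). Moreover $L(k,A)\subseteq L^*(k,A)$, with equality whenever $L(k,A)$ fills all positions.
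\end{proposition}

\subsection{The Core}

Fix a selection rule $C$, a market, and a profile.

\begin{definition}
A feasible settlement $\alpha$ is \emph{closed} if
\[
H(\alpha)=C\big(u(\alpha),\,I\setminus W(\alpha)\big).
\]
A closed settlement \emph{blocks} a matching $\mu$ if $\alpha(i)\succeq_i\mu(i)$ for all its members, strictly for at least one. The \emph{$C$-core} is the set of unblocked matchings.
\end{definition}

A block is a joint petition. Some petitioners agree to withdraw. The others show that they are then exactly the people whom the rule selects for the positions they seek. They need no consent from anyone else.

\begin{theorem}\label{thm:core}
If $C$ is regular, then in every market and at every profile the $C$-core consists of exactly one matching.
\end{theorem}

\section{Proposed Mechanism for India: 2SMH-TTC}\label{sec:mechanism}

\subsection{Trading Cycles from a Selection Rule}

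Let $C$ be regular.

\begin{quote}
\textbf{The $C$-TTC mechanism.} Start with the empty settlement. Given the current settlement $\alpha$, the \emph{best option} of a non-member is her favorite among $\emptyset$ and the jobs that have room for her. If it is a job, she points to the compartment she would occupy there. Each such compartment $x$ points to its \emph{owner}, the single individual in
\[
C\big(u(\alpha)+e_x,\,I\setminus W(\alpha)\big)\setminus H(\alpha).
\]
Perform any one available step of either kind.

\emph{Withdrawal.} Assign $\emptyset$ to a non-member whose best option is $\emptyset$.

\emph{Trade.} Take a cycle, and assign each individual in it her best option.

Repeat until everyone is a member.
\end{quote}

The Appendix shows that owners are well defined, that a step is always available, and that every run ends at the matching in the $C$-core.

\begin{definition}
A mechanism \emph{implements} $C$ if, in every market and at every unconditional profile with applicants $A$, its outcome $\mu$ satisfies $H(\mu)=C(u(\mu),A)$.
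\end{definition}

In words, it recruits the people whom $C$ selects for the positions that are filled.

\begin{theorem}\label{thm:general}
Let $C$ be regular. A mechanism satisfies the three basic axioms and implements $C$ if and only if it is $C$-TTC.
\end{theorem}

One might expect that, once the recruits are known, they could pick jobs in any order. The theorem rules this out for the following reason. When applicants decline some jobs, the market effectively shrinks, and the rule for the smaller market applies. Group strategy-proofness carries the resulting claims back to profiles at which nobody declines.

\subsection{The 2SMH-TTC Mechanism}\label{sec:india}

We call $L^*$-TTC the \emph{2SMH-TTC mechanism}. It takes at most $|I|$ steps, and each owner is found by a maximum-weight bipartite matching.

Call a profile \emph{thick} in market $k$ if every reserved category $c$ with $k^c>0$ has at least $k^o+k^c$ members who accept all jobs on offer. All other preferences are unrestricted.

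\begin{theorem}\label{thm:india}
2SMH-TTC satisfies the three basic axioms and no ouster. Every mechanism that satisfies these four axioms coincides with 2SMH-TTC at every thick profile of every market.
\end{theorem}

Thus our way of completing $L$ plays no role at thick profiles. If the completion $L^*$ is adopted, Theorem \ref{thm:general} gives uniqueness at all profiles.

None of the four axioms compares the jobs that different recruits receive. The protections that matter in litigation follow nonetheless.

\begin{theorem}\label{thm:properties}
Let $\mu$ be the outcome of 2SMH-TTC in any market $k$ at any profile.
\begin{itemize}
\item[(a)] \emph{Every set of jobs is protected.} Let $A$ be the set of individuals who accept some job on offer, and let $k|_K$ be the restriction of $k$ to a set $K$ of jobs. If $i\in L(k|_K,A)$, then $\mu(i)\succeq_i j$ for some $j\in K$.
\item[(b)] \emph{Inter se merit.} If $i$ has higher merit than $i'$, $\tau(i)\supseteq\tau(i')$, and $\rho(i')\in\{\rho(i),\emptyset\}$, then $\mu(i)\succeq_i\mu(i')$.
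\item[(c)] \emph{Claims never hurt.} An individual is weakly better off if she rises in the merit ranking, gains traits, or moves from the general category to a reserved one.
\item[(d)] \emph{Sequential picking.} If no position is marked, $\mu$ is obtained by calling individuals one at a time to take their best options, in an order that depends on preferences only through earlier choices.
\end{itemize}
\end{theorem}

\begin{example}
This is Example 4 of \citet{SY24}. Jobs $y$ and $z$ each have one open position, marked with traits $t_1$ and $t_2$ respectively. In order of merit, the candidates are $a$ with trait $t_1$, and $b$ and $b'$ with trait $t_2$. All accept both jobs. Candidate $a$ prefers $z$, and the other two prefer $y$. The job-by-job axioms force $a$ to $y$ and $b$ to $z$. Under 2SMH-TTC, $a$ owns $y$, $b$ owns $z$, and they trade. The same people are recruited and both are better off. The HR targets are met in the pool, though not at either job.\qed
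\end{example}

An authority may prefer to have open positions occupied first. It can treat each compartment as a separate job, and let each individual list the compartments of a job consecutively, with the open one first. Our theorems apply to this split market. The induced mechanism on job rankings still satisfies no ouster and inter se merit. It is group strategy-proof by Lemma \ref{lem:maskin}, because a monotonic transformation of job rankings induces one of compartment rankings. Efficiency is then guaranteed only for the compartment rankings.

\subsection{Related Literature in Matching Theory and Market Design}

The 2SMH rule is due to \citet{SY22}. The model of heterogeneous positions and the analysis of the migration cases are due to \citet{SY24}. Later work, including \citet{AT26}, \citet{DIY26}, and \citet{EMY26}, treats richer reserve policies, again through choice rules at each institution combined with deferred acceptance. The TTC mechanisms of \citet{AS03} and \citet{HYY13} also use quotas or reserves school by school. Here the law applies to the recruitment as a whole. The incentive to claim protections in Theorem \ref{thm:properties}(c) was formulated by \citet{AB21}.

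Top trading cycles are Gale's idea \citep{SS74}. Theorem \ref{thm:core} is a counterpart, for overlapping collective rights, of the unique-core theorem of \citet{RP77}. \citet{SL05} and \citet{BK19} develop other notions of the core for richer ownership structures. \citet{Ma94} characterizes TTC when individual endowments are given. In Theorem \ref{thm:general} there are no endowments, and ownership is derived.

For jobs with a single unreserved position, $C$-TTC is a hierarchical exchange rule in the sense of \citet{Pa00}, with outside options. Its efficiency and incentive properties are familiar in that case. \citet{PU17} and \citet{Ba20} describe all efficient and group strategy-proof house allocation mechanisms, and \citet{LV21} identify the balanced ones. We do not use these classifications. To our knowledge, the derivation of ownership from a selection rule is new, as are the characterizations through the set of recruits and the resulting solution of the migration problem. Irrelevance of unfilled positions adapts an axiom of \citet{EK04}.

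\section{Applications Beyond India}\label{sec:beyond}

Many organizations want to control whom they hire while leaving postings to the preferences of those hired. In the classical setting with one position per job, we can describe every way of doing so under the basic axioms. Say that a mechanism has \emph{ranking-independent recruitment} if, at unconditional profiles, its set of recruits depends only on the market and the set of applicants.

\begin{theorem}\label{thm:converse}
Suppose there are no reserved categories and each job has one sanctioned position. A mechanism satisfies the three basic axioms and has ranking-independent recruitment if and only if it is $C$-TTC for a regular rule $C$. In particular, a selection rule is implemented by a mechanism satisfying the basic axioms if and only if it satisfies (R1) and (R2), and that mechanism is unique.
\end{theorem}

Selecting the highest-ranked applicants gives serial dictatorship. Selecting the incumbents of the positions on offer, and then the highest-ranked others, gives the mechanism of \citet{AS99} for house allocation with existing tenants. Each of these mechanisms is therefore determined, under the basic axioms, by whom it recruits.

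The general theory does not need a common merit list. Suppose all positions are open, jobs have any number of positions, and each individual has a separate score for each job. Select the holders of a largest placement of greatest total score, breaking ties by the merit of the set of holders under any fixed ranking. This rule is regular by Lemma \ref{lem:weights}. By Theorem \ref{thm:general}, exactly one mechanism satisfying the basic axioms recruits this workforce whenever applicants accept all jobs. Its postings follow preferences and need not maximize the total score.

\section{Conclusion}\label{sec:conclusion}

The defects found in India's procedures for preventing ouster do not come from the doctrine itself. With a common merit list and pooled HR guarantees, the doctrine is compatible with inter se merit, efficiency, and group strategy-proofness. Together with the basic axioms, it determines the outcome at every thick profile.

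What remains is a legal choice about the unit to which reservations apply. If the unit is the job, the analysis of \citet{SY24} leads to 2SMH-DA. If it is the recruitment, the axioms studied here lead to 2SMH-TTC.

\appendix

\section{Additional Terminology and Auxiliary Results}

\subsection{Monotonic Transformations}

A profile $\succ'$ is a \emph{monotonic transformation} of $\succ$ at $\mu$ if $y\succ_i'\mu(i)$ implies $y\succ_i\mu(i)$, for all $i$ and all $y\in J\cup\{\emptyset\}$. A mechanism is \emph{monotonic} if no such transformation at its outcome changes that outcome. The next lemma is standard \citep{Pa00,Ta01}, and we include its proof for our model.

\begin{lemma}\label{lem:maskin}
A mechanism is group strategy-proof if and only if it is monotonic.
\end{lemma}

\begin{proof}
Assume group strategy-proofness. It suffices to transform the preference of one individual $i$. If her assignment changes from $\mu(i)$ to $y$, then strategy-proofness at the new profile gives $y\succ_i'\mu(i)$. Hence $y\succ_i\mu(i)$, contradicting strategy-proofness at the old profile. So her assignment is unchanged. If another individual's assignment changed, she and $i$ could manipulate at one of the two profiles.

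Conversely, assume monotonicity. Suppose a group changes the outcome from $\mu$ to $\mu'$, with $\mu'(i)\succeq_i\mu(i)$ for all its members. Let each member move $\mu'(i)$ to the top of her true ranking. The resulting profile is a monotonic transformation of the true profile at $\mu$, and of the reported profile at $\mu'$. So $\mu=\mu'$.
\end{proof}

\subsection{Properties of the Select List}

\begin{lemma}\label{lem:weights}
Give each eligible individual--position pair a weight in $\mathbb R^d$, ordered lexicographically. Suppose that for each $(k,A)$ all placements of maximum total weight have the same set $M(k,A)$ of holders. Then $M$ satisfies (R1) and (R2).
\end{lemma}

\begin{proof}
Removing non-holders leaves an optimal placement optimal, which gives (R1).

For (R2), let $N$ and $N'$ be optimal for $(k,A)$ and $(k+e_x,A)$, and let $p$ be the added position. Their symmetric difference consists of alternating paths and cycles. Exchanging edges along a component that avoids $p$ gives a placement in each of the two markets, so the two halves of that component have equal weight. We may thus assume that $N'$ differs from $N$ at most on a path that starts at $p$ with an edge of $N'$. Every individual on this path is entered by an edge of $N'$. So every holder in $N$ is a holder in $N'$.
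\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:regular}]
All six criteria are sums over the pairs in a placement. So $L^*$ satisfies (R1) and (R2) by Lemma \ref{lem:weights}. It has the required size by criterion 1.

We claim that $L$ maximizes the criteria in the order $2,3,4,1,5,6$. Criteria 2--4 pick the set $S$ of greatest merit among the spanning subsets of $A$ of size $\min\{k^o,|A|\}$, in the transversal matroid of the open positions. Let $G$ be the basis chosen in the first phase of the meritorious horizontal rule. Suppose $g\in G\setminus S$, and take a basis contained in $S$. Individuals of higher merit than $g$ do not span $g$. So the fundamental circuit of $g$ with respect to this basis contains someone of lower merit, and replacing her by $g$ improves $S$. Hence $G\subseteq S$, and the rest of $S$ consists of the best remaining individuals. Thus $S$ is the meritorious horizontal choice. Given $S$, criteria 1, 5, and 6 separate across reserved categories, and the same argument applies to each. This proves the claim, and $L$ satisfies (R1) and (R2) by Lemma \ref{lem:weights}.

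If $L(k,A)$ fills all positions, its optimal placement maximizes criterion 1. It is then optimal in both orders, so $L(k,A)=L^*(k,A)$. If $|A|<k^o$, both sets equal $A$. Otherwise $L(k,A)$ fills the open positions. Obtain $k'\le k$ by cutting each incompletely filled reserved category down to the number of positions filled. In such a category all remaining members are selected whatever the marks. So $L(k',A)=L(k,A)$, and this list fills $k'$. Therefore $L(k,A)=L^*(k',A)\subseteq L^*(k,A)$.

It remains to prove (R3). Let $N$ and $N'$ be optimal placements defining $L^*(k,A)$ and $L^*(k+e_{jc},A)$. Let $p$ be the added position, and let $z\in A\setminus L^*(k,A)$ belong to $c$. Then $N+(z,p)$ is a placement in the larger market, and $N'$ without $p$ is a placement in the smaller one. Hence $|N'|=|N|+1$, and both of these placements have maximum size. They have the same open parts as $N$ and $N'$, respectively. Optimality in each market shows that $N$ and $N'$ tie on criteria 2--4, so they have the same holders of open positions.

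Given those holders, a largest placement fills as many positions as possible in each reserved category. So $N$ and $N'$ have equally many holders from every category other than $c$, including the general category. By (R2), the additional holder belongs to $c$.
\end{proof}

\subsection{Runs of the Algorithm}

Fix a regular rule $C$, a market $k$, and a profile. A \emph{run} is a sequence $\alpha_0,\dots,\alpha_T$ of settlements produced by the algorithm, starting with the empty one and ending with a matching.

\begin{lemma}\label{lem:closed}
Every settlement reached by the algorithm is closed. As long as there is a non-member, owners are well defined and a step is available.
\end{lemma}

\begin{proof}
The empty settlement is closed. Let $\alpha$ be closed, and write $u,H,W$ for $u(\alpha),H(\alpha),W(\alpha)$.

If $i$ points to $x$, then $H\cup\{i\}$ can fill $u+e_x$. So $C(u+e_x,I\setminus W)$ has $|H|+1$ elements, and it contains $H$ by (R2). The owner of $x$ is thus a well-defined non-member. If no withdrawal is available, every non-member points to a compartment, so there is a cycle.

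A withdrawal preserves closedness by (R1). In a trade, $m$ individuals point to distinct compartments $x_1,\dots,x_m$, none of them full. By (U2), when they are added one at a time, each occupies the compartment to which she pointed. The new usage is $u'=u+\sum_le_{x_l}\le k$. By (R2), $C(u',I\setminus W)$ contains $H$ and the owners of $x_1,\dots,x_m$, who are the same $m$ individuals. It has at most $|u'|=|H|+m$ elements, so the new settlement is closed.
\end{proof}

\begin{lemma}\label{lem:blocks}
Given a run, every matching $\mu\ne\alpha_T$ is blocked by some $\alpha_t$.
\end{lemma}

\begin{proof}
Let $t$ be the first index such that $\mu$ does not extend $\alpha_t$. Consider an individual $i$ added at step $t$. Since $\mu$ is feasible and extends $\alpha_{t-1}$, either $\mu(i)=\emptyset$ or $\mu(i)$ has room for her at $\alpha_{t-1}$. So $\alpha_t(i)\succeq_i\mu(i)$. This is strict for at least one such $i$, and all earlier members are indifferent.
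\end{proof}

\begin{lemma}\label{lem:flexible}
Let $F$ be the set of individuals who accept every job on offer. Every settlement $\alpha$ in a run satisfies
\[
H(\alpha)=C\big(u(\alpha),B\big),\qquad\text{where }B=(I\setminus W(\alpha))\cup F.
\]
\end{lemma}

\begin{proof}
The identity holds initially, and withdrawals preserve it by (R1). Consider a trade at $\alpha$, which leaves $B$ unchanged, and a compartment $x$ in the cycle. As in Lemma \ref{lem:closed}, $C(u(\alpha)+e_x,B)=H(\alpha)\cup\{z\}$ for some $z\notin H(\alpha)$.

This $z$ is eligible for $x$. That is trivial if $x$ is open. Otherwise it follows from (R3), because the individual pointing to $x$ lies in $B\setminus H(\alpha)$.

Compartment $x$ has never been full, so no member of $F$ who is eligible for it has withdrawn. Hence $z\notin W(\alpha)$, and by (R1) she is the owner of $x$. The counting argument in Lemma \ref{lem:closed}, with $B$ in place of $I\setminus W$, now gives the identity after the trade.
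\end{proof}

\subsection{Closed Settlements Cannot Be Denied}

The next lemma is the main step toward uniqueness. It turns a requirement about recruits at unconditional profiles into a guarantee of particular jobs, whatever outsiders report.

\begin{lemma}\label{lem:secure}
Let $\varphi$ satisfy the three basic axioms. Let $\alpha$ be feasible in market $k$, and write $u,H,W$ for $u(\alpha),H(\alpha),W(\alpha)$. Suppose that either
\begin{itemize}
\item[(a)] $\varphi$ implements a regular rule $C$ and $H=C(u,I\setminus W)$, or
\item[(b)] $\varphi$ satisfies no ouster and $H=L(u,I\setminus W)$.
\end{itemize}
If every member $i$ of $\alpha$ ranks $\alpha(i)$ first, then $\varphi(k,\succ)$ extends $\alpha$.
\end{lemma}

\begin{proof}
Call a profile \emph{loyal} if every member $i$ of $\alpha$ ranks $\alpha(i)$ first. We use strong induction on $|k|$. Each step below concerns an arbitrary loyal profile $\succ$ and its outcome $\mu$ in market $k$. By efficiency the members of $W$ are unmatched, so only $H$ is at issue. By Lemma \ref{lem:maskin}, $\varphi$ is monotonic.

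\smallskip\noindent
\textbf{Step 1: $u(\mu)\ge u$.}
The inequality holds at compartments that are full under $\mu$. Suppose $x=(j,v)$ is not full. Every $h\in H$ who is eligible for $x$ and has $\alpha(h)=j$ must have $\mu(h)=j$, since otherwise moving her to $j$ would be a feasible Pareto improvement. So $u_x(\mu)\ge u_x$ by (U1).

\smallskip\noindent
\textbf{Step 2: If $\mu$ leaves a position unfilled, it extends $\alpha$.}
Let $k'=u(\mu)$. Then $u\le k'\le k$ and $|k'|<|k|$. Irrelevance of unfilled positions gives $\mu=\varphi(k',\succ)$. By (U3), $\alpha$ has usage $u$ in $k'$, so the induction hypothesis applies.

\smallskip\noindent
\textbf{Step 3: If $\mu$ recruits all of $H$, it extends $\alpha$.}
Suppose $\mu(h)\ne\alpha(h)$ for some $h\in H$. Let every unmatched individual move $\emptyset$ to the top of her ranking. None of them is in $H$, so the profile remains loyal. By monotonicity its outcome is still $\mu$. At most $|k|$ individuals now accept any job, and $h$ is one of them.

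Let $h$ report $\alpha(h)$ as her only acceptable job. By strategy-proofness she does not receive it, so she is unmatched. Some position is therefore unfilled. The profile is still loyal, so Step 2 gives her $\alpha(h)$, a contradiction.

\smallskip\noindent
\textbf{Step 4: $\mu$ extends $\alpha$.}
Form $\succ'$ from $\succ$ as follows. Matched individuals move $\emptyset$ to the bottom, and unmatched individuals outside $H$ move it to the top. By monotonicity the outcome at $\succ'$ is $\mu$.

Form $\succ''$ from $\succ'$ by letting the unmatched members of $H$ also move $\emptyset$ to the bottom. This profile is loyal, and it is unconditional with applicants $A=H\cup H(\mu)$. Note that $H\subseteq A\subseteq I\setminus W$. Let $\mu''$ be its outcome. In case (a), Step 1, (R2), and (R1) give
\[
H(\mu'')=C(u(\mu''),A)\supseteq C(u,A)=H.
\]
In case (b), no ouster and Proposition \ref{prop:regular} give
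\[
H(\mu'')\supseteq L(k,A)\supseteq L(u,A)=H.
\]
By Step 3, $\mu''$ extends $\alpha$.

The profiles $\succ'$ and $\succ''$ differ only for members of $H$. Under $\mu''$, each of them receives the job she ranks first at both profiles. So $\succ'$ is a monotonic transformation of $\succ''$ at $\mu''$, and $\mu=\mu''$.
\end{proof}

\section{Proofs of Theorems \ref{thm:core}--\ref{thm:converse}}

\subsection{Proof of Theorem \ref{thm:core}}

Fix a run with outcome $\mu$. By Lemma \ref{lem:blocks}, every other matching is blocked. Suppose a closed settlement $\beta$ blocks $\mu$.

Among the members of $\beta$ who strictly gain, let $i$ be one who is settled earliest in the run. Let $\alpha$ be the settlement just before her step. Preferences are strict, so $\alpha$ and $\beta$ agree on their common members. Let $\gamma$ be this common part, so that $H(\gamma)=H(\alpha)\cap H(\beta)$.

Since $\beta(i)\succ_i\mu(i)$ and $\mu(i)$ is her best option at $\alpha$, $\beta(i)$ is a job with no room for her at $\alpha$. Let $\gamma'$ be $\gamma$ with $i$ added at that job. Since $\beta$ extends $\gamma'$, we have $u(\gamma')\le u(\beta)\le k$. Also $u(\gamma)\le u(\alpha)$, and the one coordinate that $i$ raises is a compartment that is full at $\alpha$. Hence $u(\gamma')\le u(\alpha)$ as well. Writing $\wedge$ and $\vee$ for the coordinatewise minimum and maximum, we get
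\[
|u(\alpha)\wedge u(\beta)|\ge|u(\gamma')|=|H(\alpha)\cap H(\beta)|+1,
\]
and therefore
\begin{equation}\label{eq:count}
|u(\alpha)\vee u(\beta)|<|H(\alpha)\cup H(\beta)|.
\end{equation}

Let $B=I\setminus(W(\alpha)\cup W(\beta))$. Because the two settlements agree on common members, $B$ contains $H(\alpha)\cup H(\beta)$. Closedness and (R1) give $C(u(\alpha),B)=H(\alpha)$ and $C(u(\beta),B)=H(\beta)$. By (R2), the set $C(u(\alpha)\vee u(\beta),B)$ contains $H(\alpha)\cup H(\beta)$, contradicting \eqref{eq:count}.

So the $C$-core is $\{\mu\}$. In particular, all runs have the same outcome.\qed

\subsection{Proof of Theorem \ref{thm:general}}

\mbox{}

\noindent\textbf{If direction.} Let $\mu$ be the outcome of $C$-TTC.

\emph{Efficiency.} By Lemma \ref{lem:blocks}, for every other matching there is someone who strictly prefers $\mu$.

\emph{Group strategy-proofness.} A settlement that blocks $\mu$ after a monotonic transformation at $\mu$ also blocks it before. So $C$-TTC is monotonic by Theorem \ref{thm:core}, and Lemma \ref{lem:maskin} applies.

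\emph{Irrelevance of unfilled positions.} Let $u(\mu)\le k'\le k$. By (U1) and (U3), every restriction of $\mu$ is feasible in $k'$ and has the same usage there. At each step of a run in $k$, a job with room in $k'$ has room in $k$, and the jobs assigned at that step have room in $k'$. So the individuals settled at that step have the same best options and point to the same compartments, which have the same owners. The run is therefore also a run in $k'$.

\emph{Implementation.} The case $k=0$ is trivial. Otherwise, at an unconditional profile with applicants $A$, we have $F=A$ and $I\setminus W(\mu)=H(\mu)\subseteq A$. Lemma \ref{lem:flexible} gives $H(\mu)=C(u(\mu),A)$.

\medskip\noindent
\textbf{Only if direction.} Let $\varphi$ satisfy the basic axioms and implement $C$. Fix a run at $(k,\succ)$, and suppose $\mu=\varphi(k,\succ)$ differs from its outcome. By Lemma \ref{lem:blocks}, some $\alpha_t$ blocks $\mu$. Let each member $i$ of $\alpha_t$ move $\alpha_t(i)$ to the top of her ranking. Since $\alpha_t(i)\succeq_i\mu(i)$, this is a monotonic transformation at $\mu$, and the outcome of $\varphi$ remains $\mu$. By Lemma \ref{lem:secure}(a), $\mu$ extends $\alpha_t$. This contradicts the fact that $\alpha_t$ blocks $\mu$.\qed

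\subsection{Proof of Theorem \ref{thm:properties}}

We prove this before Theorem \ref{thm:india}, which uses part (a).

\smallskip\noindent
\textbf{(a)} Take a run in which the individuals outside $A$ withdraw first. Suppose $i\in L(k|_K,A)$ strictly prefers every job in $K$ to $\mu(i)$, and let $\alpha$ be the settlement just before her step. Obtain $k'$ from $k|_K$ by deleting the positions for which she is ineligible. No job in $K$ has room for her at $\alpha$, so $k'\le u(\alpha)$.

Positions reserved for other categories play no role in her selection by 2SMH, so $i\in L(k',A)$. Since $i\in I\setminus W(\alpha)\subseteq A$, property \eqref{eq:subs} and Proposition \ref{prop:regular} give
\[
i\in L(k',I\setminus W(\alpha))\subseteq L^*(u(\alpha),I\setminus W(\alpha))=H(\alpha).
\]
But $i$ is not a member of $\alpha$, a contradiction.

\smallskip\noindent
\textbf{(b)} We may assume that $\mu(i')$ is a job. Then $i'$ trades at some settlement $\alpha$ as the owner of some $x$, so $L^*(u(\alpha)+e_x,I\setminus W(\alpha))=H(\alpha)\cup\{i'\}$. If $i$ were not a member of $\alpha$, she could replace $i'$ in the optimal placement. This would lower no criterion and raise the sixth. So $i$ was settled at an earlier step. At that step, the compartment that $i'$ later occupies was not full, and $i$ is eligible for it. Hence $\mu(i')$ had room for $i$, and $\mu(i)\succeq_i\mu(i')$.

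\smallskip\noindent
\textbf{(c)} Let $L^+$ denote the rule $L^*$ after the change in favor of $i$. We first show that $i\notin L^+(k',B)$ implies $L^+(k',B)=L^*(k',B)$, for any $k'$ and $B$. Let $N$ be optimal after the change, and let $N'$ be any placement before it. Both are placements before and after, and $N$ does not use $i$. For each of the six criteria, the change weakly raises the sign of the value of $N'$ minus the value of $N$. For the merit criteria this is because the sign is decided by the best individual in only one of the two sets. Since $N'$ does not beat $N$ after the change, it does not beat $N$ before it.

Now run the algorithm after the change, using steps that do not involve $i$ for as long as possible, and let $\alpha$ be the result. By the previous paragraph, the owners in these steps are the same before the change, so the steps are also valid there. After the change, the next step involves $i$ and gives her the best option at $\alpha$. Before the change, she eventually receives $\emptyset$ or a job that has room for her at $\alpha$. Every such job still has room for her after the change.

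\smallskip\noindent
\textbf{(d)} Without marks, $L^*$ depends on a market only through its category totals, and traits are irrelevant. Consider a settlement $\alpha$ in a run that has a non-member. If some open compartment $x$ is not full, call the individual $z$ in $L^*(u(\alpha)+e_x,I\setminus W(\alpha))\setminus H(\alpha)$. She does not depend on the choice of $x$. If all open compartments are full, call the non-member $z$ of highest merit.

In both cases $z$ is the best non-member of her category, in the first case by the replacement argument in (b). If she points to an open compartment, she owns it. If she points to a reserved one, its owner belongs to her category by (R3), and so is $z$ by the same argument. Thus $z$ either withdraws or forms a cycle by herself.\qed

\subsection{Proof of Theorem \ref{thm:india}}

The basic axioms follow from Proposition \ref{prop:regular} and Theorem \ref{thm:general}. No ouster follows from Theorem \ref{thm:properties}(a), with $K$ the set of jobs on offer.

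Now let $\varphi$ satisfy the four axioms, and fix a run of 2SMH-TTC at a thick profile. For a settlement $\alpha$ in the run, Lemma \ref{lem:flexible} gives $H(\alpha)=L^*(u(\alpha),B)$, where $B=(I\setminus W(\alpha))\cup F$.

The list $L(u(\alpha),B)$ fills all open positions of $u(\alpha)$, because $|B|\ge|H(\alpha)|=|u(\alpha)|$. It also fills all reserved positions. Indeed, by thickness, each category $c$ with $k^c>0$ has at least $k^c$ members of $B$ left after the open positions are filled. Proposition \ref{prop:regular} now gives
\[
H(\alpha)=L(u(\alpha),B)=L(u(\alpha),I\setminus W(\alpha)).
\]
So Lemma \ref{lem:secure}(b) applies to every settlement in the run. The ``only if'' argument for Theorem \ref{thm:general}, with case (b) in place of case (a), shows that $\varphi$ gives the outcome of the run.\qed

\subsection{Proof of Theorem \ref{thm:converse}}

Identify a market with its set $K$ of jobs on offer. At an unconditional profile with applicants $A$, an efficient matching either fills all positions or recruits all of $A$. So an efficient mechanism implements $C$ exactly when it recruits $C(K,A)$ at all such profiles. By Theorem \ref{thm:general}, $C$-TTC therefore has the stated properties whenever $C$ is regular.

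Conversely, let $\varphi$ satisfy the basic axioms and have ranking-independent recruitment. Let $C(K,A)$ be the set it recruits at unconditional profiles with applicants $A$. This is a selection rule, and it is the only one that $\varphi$ implements. By Theorem \ref{thm:general}, all remaining claims follow once we show that $C$ is regular.

Condition (R3) is vacuous. Condition (R1) holds by monotonicity, since unmatched applicants may move $\emptyset$ to the top.

For (R2), let $p\notin K$ be a job and $S=C(K\cup\{p\},A)$. We must show $C(K,A)\subseteq S$. If $|A|\le|K|$, then $S=A$. So assume $|A|>|K|$, in which case $|S|=|K|+1$ and $|C(K,A)|=|K|$.

Work in market $K\cup\{p\}$ and fix an ordering of $K$. We describe a preference by its list of acceptable jobs: $(K)$, $(K,p)$, or $(p,K)$. Unacceptable jobs are ranked in a fixed order, and individuals outside $A$ accept nothing. Let $\Pi$ be the profile at which members of $S$ report $(K,p)$ and members of $A\setminus S$ report $(K)$. We claim that every $b\in S\setminus C(K,A)$ receives $p$ at $\Pi$.

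Start with the profile at which $b$ reports $(p,K)$ and the rest of $A$ report $(K,p)$. It is unconditional, so its outcome $\mu$ recruits $S$. We have $\mu(b)=p$, since otherwise $b$ and the holder of $p$ would both gain by exchanging jobs. Now make three changes.
\begin{enumerate}
\item All members of $A\setminus\{b\}$ switch to $(K)$. This is a monotonic transformation at $\mu$, so the outcome remains $\mu$.
\item Individual $b$ switches to $(K,p)$. Suppose she then receives a job in $K$. By monotonicity she also receives it by reporting $(K)$. In that case nobody accepts $p$, and irrelevance of unfilled positions gives $b\in C(K,A)$, a contradiction. So she receives no job in $K$, and by strategy-proofness she receives $p$. Switching back to $(p,K)$ is then a monotonic transformation, so the outcome is still $\mu$.
\item The members of $S\setminus\{b\}$ switch to $(K,p)$. They hold jobs in $K$, so the outcome again remains $\mu$.
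\end{enumerate}
The resulting profile is $\Pi$, which proves the claim.

The profile $\Pi$ does not depend on $b$, and only one individual can receive $p$. Hence $|S\setminus C(K,A)|\le1$. Since $|S|=|C(K,A)|+1$, it follows that $C(K,A)\subseteq S$.\qed

\end{document}
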